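\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\allowdisplaybreaks
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\XX}{\mathcal X}
\newcommand{\KK}{\mathcal K}
\newcommand{\SL}{\mathscr S}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
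\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Bregman Forward-Backward Splitting without Cocoercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract.}
The forward-backward algorithm can diverge when its single-valued
operator is only monotone and Lipschitzian. We show that it converges,
with a constant step size and no additional step, if its Bregman
distance is selected by feedback from past iterates. In Hilbert spaces,
one secant equation on the kernel yields strong convergence and the
optimal rate $O(1/n)$ for the residual of the last iterate. Rank-one
modifications of a scalar metric suffice. The variation needed is
determined exactly. For Bregman distances within a factor $1\pm\delta$
of the standard one, where $\delta\leq1/20$, this rate is attainable if
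and only if $\gamma\nu<\delta$, where $\gamma$ is the step size and
$\nu$ the Lipschitz constant. If $\gamma\nu>\delta$, there is a planar
problem on which every choice of kernels diverges. A second feedback
rule removes cocoercivity in reflexive Banach spaces equipped with a
strongly convex kernel.

\section{Introduction}

Let $\XX$ be a reflexive real Banach space and let $\XX^*$ be its dual.
The subject of this paper is the following inclusion (terminology is
collected in Section~\ref{sec:21}).

\begin{problem}
\label{prob:1}
Let $A\colon\XX\to2^{\XX^*}$ be maximally monotone, let $\nu\geq0$, and
let $B\colon\XX\to\XX^*$ be monotone and $\nu$-Lipschitzian. Assuming
that $\SL=\zer(A+B)$ is nonempty,
\begin{equation}
\text{find}\;\;x\in\XX\;\;\text{such that}\;\;0\in Ax+Bx.
\end{equation}
\end{problem}

B\`ui and Combettes \cite{Bui21} studied the forward-backward iteration
with variable Bregman kernels $(f_n)_{n\in\NN}$. With a constant step
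size $\gamma>0$, it reads
\begin{equation}
\label{e:fb}
(\forall n\in\NN)\quad
x_{n+1}=\big(\nabla f_n+\gamma A\big)^{-1}
\big(\nabla f_n(x_n)-\gamma Bx_n\big).
\end{equation}
Quadratic kernels in a Hilbert space give the variable metric method of
\cite{Chen97,Comb14},
\begin{equation}
\label{e:vm}
(\forall n\in\NN)\quad
x_{n+1}=(U_n+\gamma A)^{-1}(U_nx_n-\gamma Bx_n).
\end{equation}
One purpose of \cite{Bui21} was to reach operators $B$ that are not
cocoercive. There, cocoercivity is replaced by an inequality involving a
reference kernel $f$,
\begin{equation}
\label{e:bc}
\pair{y-x}{By-Bz}\leq\kappa D_f(x,y)
+\pair{y-z}{\delta_1(y^*-z^*)+\delta_2(By-Bz)},
\end{equation}
for admissible points $x$ and $y$, $z\in\SL$, $y^*\in Ay$, and
$z^*\in Az$. This still excludes the simplest bilinear saddle problem.
Indeed, if $A=0$ and $B$ is a quarter turn of the plane, then
\eqref{e:bc} fails for every $f$: take $x=y-tBy$ and let
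$t\downarrow0$. The established methods for Problem~\ref{prob:1} all
depart from \eqref{e:fb}:
\begin{itemize}
\item
Vanishing step sizes give convergence of averages \cite{Pass79}.
\item
The backward step can be followed by a second forward step
\cite{Tsen00} or by a projection \cite{Bui20,Gise21}.
\item
The vector $Bx_n$ can be replaced by $2Bx_n-Bx_{n-1}$ \cite{Mali20};
see \cite{Izuc22} for Banach spaces.
\item
Combining such devices with Halpern's anchoring \cite{Halp67} gives
residuals of order $1/n$ in Hilbert spaces \cite{Cai23,Yoon21}, which is
optimal \cite{Yoon21}.
\item
For unconstrained saddle problems, one can use step sizes that differ
between the two players and are sometimes negative \cite{Shug25}.
\end{itemize}
Variable metrics and kernels, for their part, have served to
precondition problems on which the basic method already converges, such
as minimization problems \cite{Adly26,Beck19} and inclusions with
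cocoercivity or strong monotonicity \cite{Chen97,Comb14,Wang22}.

We show that varying the kernel can itself be the cause of convergence.
Let $\XX$ be a Hilbert space, let $0<\delta\leq1/20$, and allow only
Bregman distances between $(1-\delta)\|x-y\|^2/2$ and
$(1+\delta)\|x-y\|^2/2$. There are then three regimes
(Theorems~\ref{t:1} and~\ref{t:2}).
\begin{itemize}
\item
If $\gamma\nu<\delta$, an explicit rule makes \eqref{e:fb} converge
strongly on every instance of Problem~\ref{prob:1}, with
$\dist(0,Ax_n+Bx_n)=O(1/n)$. The rule uses only past iterates and the
values of $B$ already computed, and it can be realized within
\eqref{e:vm}.
\item
If $\gamma\nu=\delta$, no choice of kernels guarantees a residual of
smaller order than $1/\sqrt n$.
\item
If $\gamma\nu>\delta$, there is an instance on which every choice of
kernels diverges.
\end{itemize}
In the Banach space setting of \cite{Bui21}, with a strongly convex
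reference kernel, Theorem~\ref{t:3} gives a rule under which
\eqref{e:bc} can be dropped. To our knowledge, these are the first
convergence results for \eqref{e:fb} or \eqref{e:vm} that cover all
monotone Lipschitzian operators, even in the plane.

Section~\ref{sec:2} contains these three theorems. Section~\ref{sec:3}
treats the rank-one implementation, linear convergence, and
applications.

\section{Main results}
\label{sec:2}

\subsection{Notation and definitions}
\label{sec:21}

We follow the notation of \cite{Livre1,Bui21}. The duality pairing is
$\pair{\cdot}{\cdot}$, and $\scal{\cdot}{\cdot}$ is the scalar product
of a Hilbert space. A \emph{kernel} is a continuous, strictly convex,
G\^ateaux differentiable function $g\colon\XX\to\RR$ such that
$g(x)/\|x\|\to+\infty$ as $\|x\|\to+\infty$. Its Bregman distance is
$D_g(x,y)=g(x)-g(y)-\pair{x-y}{\nabla g(y)}$. The operator
$\nabla g+\gamma A$ is strictly monotone, and it is surjective
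\cite[Proposition~2.11]{Comb16}. Hence \eqref{e:fb} is well defined for
every sequence of kernels.

To an orbit of \eqref{e:fb} we attach, for $n\geq1$, the vectors
\begin{equation}
\label{e:dbv}
d_n=x_n-x_{n-1},\quad b_n=\gamma(Bx_n-Bx_{n-1}),\quad
v_n=\nabla f_{n-1}(x_n)-\nabla f_{n-1}(x_{n-1})-b_n.
\end{equation}
Then \eqref{e:fb} states that
\begin{equation}
\label{e:res}
-v_n\in\gamma(A+B)x_n.
\end{equation}
The operator $A+B$ is maximally monotone \cite{Rock70}. Consequently,
$\SL$ is closed and convex, and
\begin{equation}
\label{e:demi}
x_{k_n}\rightharpoonup x\;\;\text{and}\;\;v_{k_n}\to0
\quad\Rightarrow\quad x\in\SL.
\end{equation}

When $\XX$ is a Hilbert space and $0<\delta<1$, we let $\KK_\delta$ be
the class of kernels $g$ such that
\begin{equation}
(\forall x\in\XX)(\forall y\in\XX)\quad
\frac{1-\delta}{2}\|x-y\|^2\leq D_g(x,y)\leq
\frac{1+\delta}{2}\|x-y\|^2.
\end{equation}
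For such $g$, the function $g-(1-\delta)\|\cdot\|^2/2$ is convex and its
gradient is $1/(2\delta)$-cocoercive \cite[Theorem~18.15]{Livre1}.
Equivalently,
\begin{equation}
\label{e:lip}
\nabla g-\Id\;\;\text{is $\delta$-Lipschitzian.}
\end{equation}

\subsection{On monotone Lipschitzian operators}

We first observe that, in \eqref{e:vm}, the metrics must depend on the
orbit and must violate the summable variation condition imposed in
\cite{Bui21,Comb14}. Item~\ref{p:0i} is a linear instance of the volume
argument of \cite{Cheu19}.

\begin{proposition}
\label{p:0}
Let $\XX=\RR^2$, let $A=0$, let $B$ be the rotation by $\pi/2$, and let
$(U_n)_{n\in\NN}$ be symmetric positive definite matrices. Then the
following hold for \eqref{e:vm}:
\begin{enumerate}
\item
\label{p:0i}
The points $x_0$ for which $x_n\to0$ are contained in a line.
\item
\label{p:0ii}
Suppose that $\alpha\Id\preccurlyeq U_{n+1}\preccurlyeq(1+\eta_n)U_n$
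for every $n$, where $\alpha>0$ and $(\eta_n)_{n\in\NN}$ is nonnegative
and summable. If $x_0\neq0$, then $\inf_{n\in\NN}\|x_n\|>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:0i}: These points form a vector subspace. It is proper because
$\det(\Id-\gamma U_n^{-1}B)=1+\gamma^2/\det U_n\geq1$, so that the
products of the iteration matrices cannot tend to $0$.

\ref{p:0ii}: Since $\scal{x_n}{U_nd_{n+1}}=-\gamma\scal{x_n}{Bx_n}=0$,
we have $\scal{x_{n+1}}{U_nx_{n+1}}\geq\scal{x_n}{U_nx_n}$. Moreover,
$\scal{Bx}{U_n^{-1}Bx}=\scal{x}{U_nx}/\det U_n$ for every $x\in\RR^2$.
Thus $s_n=\scal{Bx_n}{U_n^{-1}Bx_n}$ satisfies
$\|x_{n+1}\|^2/\alpha\geq s_{n+1}\geq s_n/(1+\eta_n)$.
\end{proof}

Cocoercivity bounds the first differences of $B$ by the products
$\scal{x-y}{Bx-By}$. Without it, these products still control the
second differences.

\begin{lemma}
\label{l:1}
Let $\XX$ be a Hilbert space, let $T\colon\XX\to\XX$ be monotone and
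$\ell$-Lipschitzian, and let $x,d,d'\in\XX$. Set $b=Tx-T(x-d)$ and
$b'=T(x+d')-Tx$. Then
\begin{equation}
\|b'-b\|\leq\ell\|d'-d\|
+\sqrt{8\ell\big(\scal{d}{b}+\scal{d'}{b'}\big)}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\ell>0$ and that $s=\|b'-b\|-\ell\|d'-d\|>0$. Let
$w$ be the vector of norm $s/(4\ell)$ in the direction of $b'-b$, and
set $c=T(x+w)-Tx$. Comparing $x+w$ with $x-d$ and with $x+d'$ gives
\begin{align*}
0&\leq\scal{d+w}{b+c}+\scal{d'-w}{b'-c}\\
&=\scal{d}{b}+\scal{d'}{b'}-\scal{w}{b'-b}+\scal{2w+d-d'}{c}\\
&\leq\scal{d}{b}+\scal{d'}{b'}-s\|w\|+2\ell\|w\|^2\\
&=\scal{d}{b}+\scal{d'}{b'}-s^2/(8\ell).\qedhere
\end{align*}
\end{proof}

\subsection{Forward-backward splitting in Hilbert spaces}

The method is \eqref{e:fb} with one equation imposed on each kernel.

\begin{algorithm}
\label{a:1}
In Problem~\ref{prob:1}, suppose that $\XX$ is a Hilbert space. Let
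$\gamma>0$ and $\delta$ satisfy $\gamma\nu<\delta\leq1/20$, and set
$\eps=\delta-\gamma\nu$. Take $x_0\in\XX\smallsetminus\SL$ and
$f_0=\|\cdot\|^2/2$, and run \eqref{e:fb}. For $n\geq1$, once $x_n$ is
known, set
\begin{equation}
\rho_n=\max_{1\leq k\leq n}\|x_k-x_0\|\quad\text{and}\quad
q_n=\frac{x_n-x_0}{\rho_n},
\end{equation}
and choose any $f_n\in\KK_\delta$ such that
\begin{equation}
\label{e:sec}
\nabla f_n(x_n+d_n)-\nabla f_n(x_n)=d_n+b_n+\eps\|d_n\|q_n.
\end{equation}
\end{algorithm}

\begin{remark}
\label{r:1}
The algorithm is well defined. First, $\rho_1>0$, since $x_1=x_0$ would
give $v_1=0$ and $x_0\in\SL$. Next, \eqref{e:sec} always has a quadratic
solution $f_n=\scal{\cdot}{U_n\cdot}/2$. If $d_n=0$, take $U_n=\Id$.
Otherwise, set
\begin{equation}
\label{e:U}
y_n=b_n+\eps\|d_n\|q_n,\quad\mu_n=\frac{\|y_n\|}{\|d_n\|},\quad
U_n=\Id+\mu_n(\Id-2P_n),
\end{equation}
where $P_n$ is the orthogonal projector onto $\RR(y_n-\mu_nd_n)$. The
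self-adjoint isometry $\Id-2P_n$ maps $\mu_nd_n$ to $y_n$. Hence
$U_nd_n=d_n+y_n$ and $\|U_n-\Id\|=\mu_n\leq\gamma\nu+\eps=\delta$.
\end{remark}

\begin{remark}
In \eqref{e:sec}, the term $b_n$ is suggested by the reflected step of
\cite{Mali20} and the term in $q_n$ by the anchor of \cite{Halp67}.
These corrections cannot simply be added to $f_n$ as linear terms,
because linear terms cancel in \eqref{e:fb}. The kernel is fixed before
the step is known, and \eqref{e:sec} guarantees the intended correction
only if $d_{n+1}=d_n$. The next proposition shows that the error made
when this prediction fails is paid for by a decrease of the residual,
suitably measured.
\end{remark}

Consider an orbit of Algorithm~\ref{a:1}. For $n\geq1$, set
$m_n=\scal{d_n}{b_n}\geq0$ and
\begin{equation}
(\forall\sigma\geq0)\quad\phi_n(\sigma)=
\sqrt{\|v_n-\eps\sigma q_n\|^2+\|v_n-d_n-\eps\sigma q_n\|^2+m_n}.
\end{equation}
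Since $\|q_n\|\leq1$, the function $\phi_n$ is Lipschitzian with
constant $\sqrt2\eps<1$. We denote its unique fixed point by
$\sigma_n$, and we set
\begin{equation}
\label{e:e}
e_n=v_{n+1}-d_{n+1}-\eps\sigma_nq_{n+1}.
\end{equation}

\begin{proposition}
\label{p:1}
For every orbit of Algorithm~\ref{a:1} and every $n\geq1$, the following
hold:
\begin{enumerate}
\item
\label{p:1i}
$\|v_n\|\leq(1+\eps)\sigma_n$ and $\|d_n\|\leq2\sigma_n$.
\item
\label{p:1ii}
$\sigma_{n+1}\leq\sigma_n\leq2\rho_1$.
\item
\label{p:1iii}
$\|e_n\|^2\leq121\,\delta\,\sigma_n(\sigma_n-\sigma_{n+1})$.
\item
\label{p:1iv}
$n\sigma_n\leq29\rho_n/\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:1i}: Both $v_n-\eps\sigma_nq_n$ and $v_n-d_n-\eps\sigma_nq_n$
have norm at most $\phi_n(\sigma_n)=\sigma_n$.

\ref{p:1ii}\&\ref{p:1iii}: Set $\ell=\gamma\nu=\delta-\eps$. Since
$v_1=d_1-b_1$, we have
$\phi_1(0)^2=\|d_1\|^2+2\|b_1\|^2-m_1\leq(1+2\ell^2)\rho_1^2$. Therefore
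$\sigma_1\leq\phi_1(0)/(1-\sqrt2\eps)\leq2\rho_1$. Proceeding by
induction, fix $n\geq1$ such that $\sigma=\sigma_n\leq2\rho_1$, and
write
\begin{equation}
w=v_n-\eps\sigma q_n,\quad w'=v_{n+1}-\eps\sigma q_{n+1},\quad
\xi=w-d_n,\quad h=d_{n+1}-w,\quad p=q_{n+1}-q_n.
\end{equation}
With this notation,
\begin{equation}
\label{e:basic}
\sigma^2=\|w\|^2+\|\xi\|^2+m_n,\quad e_n=w'-d_{n+1},\quad
d_{n+1}-d_n=h+\xi,
\end{equation}
and
\begin{equation}
\label{e:dq}
d_{n+1}=\rho_np+(\rho_{n+1}-\rho_n)q_{n+1}.
\end{equation}
If $\rho_{n+1}>\rho_n$, then $\|q_{n+1}\|=1$ and hence
$\scal{q_{n+1}}{p}\geq0$. Thus, in all cases, the number
$\tau=\eps\sigma\scal{d_{n+1}}{p}$ satisfies
\begin{equation}
\label{e:tau}
\tau\geq\eps\sigma\rho_n\|p\|^2.
\end{equation}
Define $\Theta\geq0$ by
\begin{equation}
\Theta^2=\|h\|^2+\|\xi\|^2+m_n+m_{n+1}+2\tau.
\end{equation}
By \eqref{e:res} and the monotonicity of $A$,
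$\scal{d_{n+1}}{v_n-v_{n+1}}\geq m_{n+1}$. Hence
\begin{equation}
2m_{n+1}+2\tau\leq2\scal{d_{n+1}}{w-w'}
=\|w\|^2-\|w'\|^2-\|h\|^2+\|e_n\|^2.
\end{equation}
Since $\phi_{n+1}(\sigma)^2=\|w'\|^2+\|e_n\|^2+m_{n+1}$, this and
\eqref{e:basic} give
\begin{equation}
\label{e:step}
\phi_{n+1}(\sigma)^2\leq\sigma^2-\Theta^2+2\|e_n\|^2.
\end{equation}

We now estimate $e_n$. By \eqref{e:lip}, the mapping
$E\colon d\mapsto\nabla f_n(x_n+d)-\nabla f_n(x_n)-d$ is
$\delta$-Lipschitzian. We have $v_{n+1}=d_{n+1}+E(d_{n+1})-b_{n+1}$ by
\eqref{e:dbv}, and $E(d_n)=b_n+\eps\|d_n\|q_n$ by \eqref{e:sec}.
Therefore
\begin{equation}
\label{e:four}
e_n=\big(E(d_{n+1})-E(d_n)\big)-(b_{n+1}-b_n)-\eps\sigma p
+\eps(\|d_n\|-\sigma)q_n.
\end{equation}
By Lemma~\ref{l:1} applied to $T=\gamma B$ at $x_n$, the norms of the
first two terms add up to at most
\begin{equation}
(\delta+\ell)\|h+\xi\|+\sqrt{8\ell(m_n+m_{n+1})}
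\leq\sqrt{8\delta^2}\sqrt{\|h\|^2+\|\xi\|^2}
+\sqrt{8\ell}\sqrt{m_n+m_{n+1}}.
\end{equation}
Since $\sigma\leq2\rho_n$, \eqref{e:tau} bounds the norm of the third
term by $\sqrt{\eps}\sqrt{2\tau}$. For the fourth, observe that $\sigma$
is the norm of $(w,\xi,\sqrt{m_n})$ in $\XX\oplus\XX\oplus\RR$.
Comparing this vector with $(d_n,0,0)$ and with $(d_{n+1},0,0)$ yields
\begin{equation}
\label{e:comp}
\big|\sigma-\|d_n\|\big|\leq\sqrt2\,\Theta\quad\text{and}\quad
\sigma\leq\|d_{n+1}\|+\Theta.
\end{equation}
The Cauchy--Schwarz inequality, applied to the first three terms of
\eqref{e:four}, now gives
\begin{equation}
\|e_n\|\leq\Big(\sqrt{8\delta^2+8\delta-7\eps}+\sqrt2\eps\Big)\Theta.
\end{equation}
The radicand is less than $1$, and $2\sqrt2\eps+2\eps^2\leq7\eps$.
Squaring and using $\delta\leq1/20$, we obtain
\begin{equation}
\label{e:eT}
\|e_n\|^2\leq(8\delta^2+8\delta)\Theta^2\leq8.4\,\delta\,\Theta^2
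\leq0.42\,\Theta^2.
\end{equation}

By \eqref{e:step} and \eqref{e:eT},
$\phi_{n+1}(\sigma_n)^2\leq\sigma_n^2-0.16\,\Theta^2$. The function
$t\mapsto t-\phi_{n+1}(t)$ is strictly increasing, is
$(1+\sqrt2\eps)$-Lipschitzian, and vanishes at $\sigma_{n+1}$. It
follows that $\sigma_{n+1}\leq\sigma_n$, which completes the induction,
and that
\begin{equation}
\label{e:Ts}
\Theta^2\leq\frac{2\sigma_n\big(\sigma_n-\phi_{n+1}(\sigma_n)\big)}{0.16}
\leq14\,\sigma_n(\sigma_n-\sigma_{n+1}).
\end{equation}
Combining \eqref{e:eT} and \eqref{e:Ts} gives \ref{p:1iii}.

\ref{p:1iv}: It is enough to treat an index $N\geq1$ such that
$\sigma_N>0$. Let $1\leq n<N$ and keep the above notation. Since
$\rho_n/(2\eps\sigma_n)\geq1$, we deduce from \eqref{e:comp},
\eqref{e:dq}, \eqref{e:tau}, and \eqref{e:Ts} that
\begin{align*}
\sigma_n&\leq\rho_{n+1}-\rho_n+\rho_n\|p\|+\Theta\\
&\leq\rho_{n+1}-\rho_n+2\Theta\sqrt{\frac{\rho_n}{2\eps\sigma_n}}\\
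&\leq\rho_{n+1}-\rho_n
+\sqrt{\frac{28\rho_n(\sigma_n-\sigma_{n+1})}{\eps}}\\
&\leq\rho_{n+1}-\rho_n+\frac{\sigma_n}{2}
+\frac{14\rho_n(\sigma_n-\sigma_{n+1})}{\eps\sigma_n}.
\end{align*}
Multiplying by $2/\sigma_n$ and using \ref{p:1ii}, we get
\begin{equation}
1\leq\frac{2(\rho_{n+1}-\rho_n)}{\sigma_N}
+\frac{28\rho_N}{\eps}\bigg(\frac{1}{\sigma_{n+1}}
-\frac{1}{\sigma_n}\bigg).
\end{equation}
Summing over $n$ and adding the inequality $1\leq2\rho_1/\sigma_N$ gives
$N\sigma_N\leq(2+28/\eps)\rho_N\leq29\rho_N/\eps$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{t:1}
There is a numerical constant $c$ such that every orbit
$(x_n)_{n\in\NN}$ of Algorithm~\ref{a:1} has the following properties:
\begin{enumerate}
\item
\label{t:1i}
$\sup_{n\in\NN}\|x_n-x_0\|\leq c\,(\delta/\eps)\dist(x_0,\SL)$.
\item
\label{t:1ii}
For every $n\geq1$,
\begin{equation}
\dist(0,Ax_n+Bx_n)\leq\frac{\|v_n\|}{\gamma}
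\leq\frac{31\rho_n}{\gamma\eps n}
\leq\frac{31c\,\delta}{\gamma\eps^2}\,\frac{\dist(x_0,\SL)}{n}.
\end{equation}
\item
\label{t:1iii}
$(x_n)_{n\in\NN}$ converges strongly to a point in $\SL$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $z$ be the projection of $x_0$ onto $\SL$ and set $R=\|x_0-z\|$. By
\eqref{e:res} and monotonicity, $\scal{x_n-z}{v_n}\leq0$ for every
$n\geq1$. For $n=1$, this reads
$\scal{d_1}{d_1-b_1}\leq\scal{z-x_0}{d_1-b_1}$. Hence
$(1-\gamma\nu)\rho_1\leq(1+\gamma\nu)R$, and so $\rho_1\leq2R$. For
$n\geq1$, set $\alpha_n=\eps\sigma_n/\rho_{n+1}\in[0,1]$. Then
\eqref{e:e} becomes
$v_{n+1}=x_{n+1}-x_n+\alpha_n(x_{n+1}-x_0)+e_n$, and therefore
\begin{equation}
\label{e:halp}
(1+\alpha_n)\|x_{n+1}-z\|^2\leq
\scal{x_{n+1}-z}{(x_n-z)+\alpha_n(x_0-z)-e_n}.
\end{equation}

\ref{t:1i}: It follows from \eqref{e:halp} that
$(1+\alpha_n)\|x_{n+1}-z\|\leq\|x_n-z\|+\alpha_nR+\|e_n\|$. Since
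$\|x_1-z\|\leq3R$, induction gives
$\|x_n-z\|\leq3R+\sum_{1\leq k<n}\|e_k\|$. Thus, for every $N\geq1$,
\begin{equation}
\label{e:rho}
\rho_N\leq4R+\sum_{n=1}^{N}\|e_n\|.
\end{equation}
By Proposition~\ref{p:1}\ref{p:1ii}--\ref{p:1iii},
$\sum_{k\geq n}\|e_k\|^2\leq121\,\delta\sigma_n^2$. Set
$K=29\rho_N/\eps$. For $n\leq N$, Proposition~\ref{p:1} also gives
$\sigma_n\leq\min\{4R,K/n\}$. We apply the Cauchy--Schwarz inequality on
each block $2^j\leq n<2^{j+1}$ with $2^j\leq N$, and then sum two
geometric series of ratio $2^{-1/2}$, to obtain
\begin{equation}
\label{e:sum}
\sum_{n=1}^{N}\|e_n\|\leq11\sqrt\delta\sum_{j\in\NN}
\min\big\{2^{j/2}\,4R,\,2^{-j/2}K\big\}
\leq77\sqrt{4\delta RK}\leq830\sqrt{\frac{\delta R\rho_N}{\eps}}.
\end{equation}
Inserting this in \eqref{e:rho} yields
$\rho_N\leq8R+830^2\delta R/\eps$. Since $\delta/\eps\geq1$, the claim
follows.

\ref{t:1ii}: Use \eqref{e:res}, items \ref{p:1i} and \ref{p:1iv} of
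Proposition~\ref{p:1}, and the bound just proved.

\ref{t:1iii}: By \ref{t:1i}, \ref{t:1ii}, and \eqref{e:demi}, the orbit
is bounded and its weak sequential cluster points lie in $\SL$. If
$\sum_n\sigma_n<+\infty$, then $\sum_n\|d_n\|<+\infty$ by
Proposition~\ref{p:1}\ref{p:1i}, and we are done. Otherwise
$\sum_n\alpha_n=+\infty$, because $(\rho_n)_{n\geq1}$ is bounded. Set
$\beta_n=2\alpha_n/(1+2\alpha_n)$ and $M=\sup_n\|x_n-z\|$. Then
\eqref{e:halp} implies that
\begin{equation}
\|x_{n+1}-z\|^2\leq(1-\beta_n)\|x_n-z\|^2
+\beta_n\scal{x_{n+1}-z}{x_0-z}+2M\|e_n\|.
\end{equation}
Here $\sum_n\beta_n=+\infty$, while $\sum_n\|e_n\|<+\infty$ by
\eqref{e:sum} and \ref{t:1i}. In addition,
$\varlimsup\scal{x_{n+1}-z}{x_0-z}\leq0$, since $z$ is the projection of
$x_0$ onto $\SL$. These three properties force $\|x_n-z\|\to0$
\cite[Lemma~2.5]{Xu02}.
\end{proof}

The condition $\gamma\nu<\delta$ cannot be weakened, even if the kernels
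are chosen with full knowledge of the operators, the starting point, and
the solution.

\begin{theorem}
\label{t:2}
Let $\XX=\RR^2$, $0<\delta<1$, $\gamma>0$, and $\nu>0$. Call admissible
any orbit of \eqref{e:fb} with $x_0\neq0$ and with $(f_n)_{n\in\NN}$ in
$\KK_\delta$. Then the following hold:
\begin{enumerate}
\item
\label{t:2i}
If $\gamma\nu>\delta$, there is an instance of Problem~\ref{prob:1} with
$\SL=\{0\}$ on which every admissible orbit satisfies
$\|x_n\|\to+\infty$.
\item
\label{t:2ii}
If $\gamma\nu=\delta$ and $N\geq1$, there is an instance with
$\SL=\{0\}$ on which every admissible orbit satisfies
\begin{equation}
\dist(0,Ax_N+Bx_N)\geq\exp\bigg({-}\frac{1}{2(1-\delta)^2}\bigg)
\frac{\|x_0\|}{\gamma\sqrt N}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Identify $\XX$ with $\mathbb C$, set $\ell=\gamma\nu$, and let
$\omega>0$. Define two skew linear operators by
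$\gamma Bx=\mathrm i\ell x$ and $\gamma Ax=\mathrm i(\omega-\ell)x$, so
that $\SL=\{0\}$. Suppose that $x_n\neq0$. Then $d_{n+1}\neq0$, since
$x_n\notin\SL$. By \eqref{e:dbv}, \eqref{e:res}, and \eqref{e:lip},
there exists $\zeta_n\in\mathbb C$ such that
\begin{equation}
-\mathrm i\omega x_{n+1}=v_{n+1}=\zeta_nd_{n+1}\quad\text{and}\quad
|\zeta_n-1+\mathrm i\ell|\leq\delta.
\end{equation}
In particular, $1-\delta\leq|\zeta_n|\leq1+\delta+\ell$,
$\operatorname{Im}\zeta_n\leq\delta-\ell$, and $x_{n+1}\neq0$. Since
$x_n=(1+\mathrm i\omega/\zeta_n)x_{n+1}$,
\begin{equation}
\frac{\|x_n\|^2}{\|x_{n+1}\|^2}
=1+\frac{\omega^2+2\omega\operatorname{Im}\zeta_n}{|\zeta_n|^2}
\leq1+\frac{\omega\big(\omega-2(\ell-\delta)\big)}{|\zeta_n|^2}.
\end{equation}

\ref{t:2i}: For $\omega=\ell-\delta$, this ratio is at most
$1-\omega^2/(1+\delta+\ell)^2$.

\ref{t:2ii}: For $\omega=1/\sqrt N$, it is at most
$\exp(1/(N(1-\delta)^2))$, and $\|(A+B)x_N\|=\omega\|x_N\|/\gamma$.
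\end{proof}

\begin{remark}
We have not tried to optimize $c$ or the bound $1/20$.
Theorems~\ref{t:1} and~\ref{t:2} do not determine the threshold for
larger $\delta$, nor whether convergence at a slower rate can be secured
when $\gamma\nu=\delta$.
\end{remark}

\subsection{Forward-backward splitting in Banach spaces}

The proof of Proposition~\ref{p:1} relies on the scalar product. In a
Banach space, we instead store the accumulated error of the forward
steps in a dual vector and tilt the kernel so that subsequent steps
cancel it. This bookkeeping is in the spirit of hybrid extragradient
methods \cite{Solo99} and of error feedback \cite{Stic20}. The tilt must
preserve convexity and leave the gradient at $x_n$ unchanged. To this
end, define
\begin{equation}
G\colon\RR^2\to\RR\colon(a,s)\mapsto
\int_0^{+\infty}\max\{a-st-t^2,0\}\,dt.
\end{equation}
By dominated convergence, $G$ is continuously differentiable. For
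$a\geq0$, let $\theta(a,s)\geq0$ be the largest root of $t^2+st=a$. Then
\begin{equation}
\label{e:G}
\nabla G(a,s)=\big(\theta(a,s),-\theta(a,s)^2/2\big).
\end{equation}

\begin{algorithm}
\label{a:2}
In the setting of Problem~\ref{prob:1}, let $f$ be a kernel and let
$\gamma>0$. Suppose that:
\begin{enumerate}[label={\rm[\alph*]}]
\item
\label{a:2a}
$D_f(x,y)\geq\|x-y\|^2/2$ for all $x$ and $y$ in $\dom A$.
\item
\label{a:2b}
$\nabla f$ is uniformly continuous on bounded sets.
\item
\label{a:2c}
$\gamma\nu\leq1/256$.
\end{enumerate}
Take $x_0\in\dom A$, $r_0>0$, and $e_0^*=0$. For every $n\in\NN$, set
$u_n^*=e_n^*/(16\|e_n^*\|)$, with $u_n^*=0$ if $e_n^*=0$, and compute
$x_{n+1}$ by \eqref{e:fb} with
\begin{equation}
\label{e:fn}
f_n\colon x\mapsto f(x)+r_n^{-1}
G\big(D_f(x,x_n),\pair{x-x_n}{u_n^*}\big).
\end{equation}
Then update
\begin{equation}
\label{e:upd}
\begin{cases}
\theta_n=\theta\big(D_f(x_{n+1},x_n),\pair{d_{n+1}}{u_n^*}\big)\\
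\lambda_n=r_n/(r_n+\theta_n)\\
r_{n+1}=(r_n+\theta_n)/2\\
e_{n+1}^*=e_n^*-\frac12(1-\lambda_n)\theta_nu_n^*-\lambda_nb_{n+1}.
\end{cases}
\end{equation}
\end{algorithm}

The function $f_n-f$ is an integral of positive parts of convex
functions. Hence $f_n$ is a kernel and $D_{f_n}\geq D_f$, which is the
lower bound required of the kernels in \cite{Bui21}. Conditions
\ref{a:2a} and \ref{a:2b} hold, for instance, in $L^p$ with $1<p\leq2$
and $f=\|\cdot\|^2/(2p-2)$.

\begin{theorem}
\label{t:3}
Every orbit $(x_n)_{n\in\NN}$ of Algorithm~\ref{a:2} has the following
properties:
\begin{enumerate}
\item
\label{t:3i}
It is bounded and $\sum_{n\in\NN}D_f(x_{n+1},x_n)<+\infty$.
\item
\label{t:3ii}
Its weak sequential cluster points lie in $\SL$.
\item
\label{t:3iii}
If $\SL$ is a singleton or $\nabla f$ is weakly sequentially continuous,
it converges weakly to a point in $\SL$.
\item
\label{t:3iv}
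For all large $N$, the average
$\overline x_N=\sum_{n<N}\lambda_nx_{n+1}\big/\sum_{n<N}\lambda_n$
satisfies
\begin{equation}
\big(\forall(z,z^*)\in\gra(A+B)\big)\quad
\pair{\overline x_N-z}{z^*}\leq
\frac{2D_f(z,x_0)+r_0^2/8}{\gamma N}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The orbit lies in $\dom A$, and
$D_f(x_{n+1},x_n)=\theta_n^2+\theta_n\pair{d_{n+1}}{u_n^*}$. Thus
\ref{a:2a} gives
$\|d_{n+1}\|^2/2\leq\theta_n^2+\theta_n\|d_{n+1}\|/16$. Together with
\ref{a:2c}, this yields
\begin{equation}
\label{e:th}
\|d_{n+1}\|\leq2\theta_n,\quad\|b_{n+1}\|\leq\frac{\theta_n}{128},
\quad\frac78\theta_n^2\leq D_f(x_{n+1},x_n)\leq\frac98\theta_n^2.
\end{equation}
By \eqref{e:G} and \eqref{e:fn}, $\nabla f_n(x_n)=\nabla f(x_n)$ and
\begin{equation}
\nabla f_n(x_{n+1})-\nabla f_n(x_n)=\bigg(1+\frac{\theta_n}{r_n}\bigg)
\big(\nabla f(x_{n+1})-\nabla f(x_n)\big)-\frac{\theta_n^2}{2r_n}u_n^*.
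\end{equation}
In view of \eqref{e:dbv} and \eqref{e:upd}, it follows that
\begin{equation}
\label{e:lv}
\lambda_nv_{n+1}=\nabla f(x_{n+1})-\nabla f(x_n)+e_{n+1}^*-e_n^*.
\end{equation}

Set $p_n=\|e_n^*\|+r_n/64$ and $t_n=\theta_n^2/(32(r_n+\theta_n))$. From
\eqref{e:upd}, \eqref{e:th}, and the inequality
$4\theta_n^2\geq(3\theta_n-r_n)(r_n+\theta_n)$, we obtain
\begin{equation}
\|e_{n+1}^*\|\leq\big|\|e_n^*\|-t_n\big|+\frac{\theta_n}{128}
\quad\text{and}\quad
\frac{\theta_n+r_{n+1}-r_n}{64}\leq t_n\leq\frac{\theta_n}{32}.
\end{equation}
Consequently,
\begin{equation}
\label{e:cases}
p_{n+1}\leq
\begin{cases}
p_n-\theta_n/128,&\text{if}\;\;\|e_n^*\|\geq t_n;\\
p_n/2+3\theta_n/64,&\text{if}\;\;\|e_n^*\|<t_n.
\end{cases}
\end{equation}
In the first case,
$256(p_n^2-p_{n+1}^2)\geq2\theta_np_n\geq\pair{d_{n+1}}{e_n^*}$. In the
second, $\pair{d_{n+1}}{e_n^*}\leq\theta_n^2/16$, and the inequality
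$(a+b)^2\leq4a^2+4b^2/3$ gives $256(p_{n+1}^2-p_n^2)\leq3\theta_n^2/4$.
In both cases, by \eqref{e:th},
\begin{equation}
\label{e:pay}
\pair{d_{n+1}}{e_n^*}+256(p_{n+1}^2-p_n^2)\leq\frac{13}{16}\theta_n^2
\leq D_f(x_{n+1},x_n)-\frac{\theta_n^2}{16}.
\end{equation}

Now let $(z,z^*)\in\gra(A+B)$ and set
\begin{equation}
\Delta_n=D_f(z,x_n)-\pair{z-x_n}{e_n^*}+256p_n^2.
\end{equation}
Then $\Delta_0=D_f(z,x_0)+r_0^2/16$ and, by \ref{a:2a},
$\Delta_n\geq\|z-x_n\|^2/4$. Using successively the monotonicity of
$A+B$, \eqref{e:lv}, and \eqref{e:pay}, we find that
\begin{align}
\gamma\lambda_n\pair{x_{n+1}-z}{z^*}
&\leq\pair{z-x_{n+1}}{\lambda_nv_{n+1}}\nonumber\\
&=D_f(z,x_n)-D_f(z,x_{n+1})-D_f(x_{n+1},x_n)\nonumber\\
&\quad+\pair{z-x_{n+1}}{e_{n+1}^*}-\pair{z-x_n}{e_n^*}
+\pair{d_{n+1}}{e_n^*}\nonumber\\
&\leq\Delta_n-\Delta_{n+1}-\theta_n^2/16.
\label{e:lyap}
\end{align}

\ref{t:3i}: Take $z\in\SL$ and $z^*=0$ in \eqref{e:lyap}. Then
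$(\Delta_n)_{n\in\NN}$ decreases and $\sum_n\theta_n^2<+\infty$, and we
conclude with \eqref{e:th}. Note also that $\theta_n\to0$, and hence
$r_n\to0$.

\ref{t:3ii}: Given $n$, let $k=k(n)$ be the first index $k\geq n$ such
that $r_{k+1}\leq2r_k$. It exists because $r_j\to0$, and it satisfies
$\theta_k\leq3r_k$ and $\lambda_k\geq1/4$. For $n\leq j<k$, we have
$\theta_j\leq2r_{j+1}\leq2^{j+2-k}r_k$. Hence, by \eqref{e:th},
$\|x_{k+1}-x_n\|\leq14r_k\to0$ as $n\to+\infty$. On the other hand,
\eqref{e:lv} and \ref{a:2b} give
\begin{equation}
\|v_{k+1}\|\leq4\big(\|\nabla f(x_{k+1})-\nabla f(x_k)\|
+\theta_k\big)\to0.
\end{equation}
The claim follows from \eqref{e:demi}.

\ref{t:3iii}: In view of \ref{t:3i} and \ref{t:3ii}, only the case of a
weakly sequentially continuous $\nabla f$ requires proof. If
$\sum_n\theta_n<+\infty$, the orbit converges strongly by \eqref{e:th}.
Otherwise, the second case of \eqref{e:cases} occurs infinitely often.
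Given $\beta>0$, the sequence $\max\{p_n-\beta,0\}$ is then eventually
nonincreasing, and it is at least halved infinitely often. Thus
$p_n\to0$, and $(D_f(z,x_n))_{n\in\NN}$ converges for every $z\in\SL$.
If $z_1$ and $z_2$ are weak sequential cluster points, it follows that
$(\pair{z_1-z_2}{\nabla f(x_n)})_{n\in\NN}$ converges. Therefore
$\pair{z_1-z_2}{\nabla f(z_1)-\nabla f(z_2)}=0$, and $z_1=z_2$.

\ref{t:3iv}: Since $\lambda_n=r_n/(2r_{n+1})$, the arithmetic-geometric
mean inequality gives
$\sum_{n<N}\lambda_n\geq(N/2)(r_0/r_N)^{1/N}$. This is at least $N/2$ as
soon as $r_N\leq r_0$. It remains to sum \eqref{e:lyap}.
\end{proof}

\begin{remark}
For strongly convex kernels, \cite[Proposition~2.1(iv)--(vi)]{Bui21}
verifies \eqref{e:bc} under additional hypotheses, such as cocoercivity
of $B$ or strong monotonicity of $A+B$. Theorem~\ref{t:3} needs none of
them. The alternative in \ref{t:3iii} is the counterpart of the one used
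in the main theorem of \cite{Bui21} to obtain a unique cluster point. We
do not claim a last-iterate rate outside Hilbert spaces.
\end{remark}

\section{Special cases and applications}
\label{sec:3}

In this section, $\XX$ is a Hilbert space.

\subsection{Variable metric splitting}

\begin{corollary}
\label{c:1}
Let $\gamma>0$ and $\delta$ satisfy $\gamma\nu<\delta\leq1/20$, let
$x_0\in\XX\smallsetminus\SL$, let $U_0=\Id$, and define
$(U_n)_{n\geq1}$ as in Remark~\ref{r:1}. Then
$(1-\delta)\Id\preccurlyeq U_n\preccurlyeq(1+\delta)\Id$ for every $n$,
the orbit of \eqref{e:vm} converges strongly to a point in $\SL$, and
$\dist(0,Ax_n+Bx_n)=O(1/n)$.
\end{corollary}
\begin{proof}
Combine Remark~\ref{r:1} and Theorem~\ref{t:1}.
\end{proof}

\begin{remark}
Let us comment on cost and optimality.
\begin{enumerate}
\item
Each iteration evaluates $B$ once, and only a fixed number of vectors is
stored. As in the rank-one calculus of \cite{Beck19,Wang22}, the
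backward step reduces to a scalar equation. Write
$P_n=\scal{\cdot}{u}u$ with $\|u\|\in\{0,1\}$, and set
$\gamma'=\gamma/(1+\mu_n)$ and
\begin{equation}
x(t)=(\Id+\gamma'A)^{-1}\bigg(x_n-\gamma'Bx_n
+\frac{2\mu_nt}{1+\mu_n}u\bigg).
\end{equation}
Then $x_{n+1}=x(t)$, where $t\in\RR$ is the fixed point of
$t\mapsto\scal{x(t)-x_n}{u}$, a contraction with constant at most
$1/10$. In general, finding $t$ takes more than one evaluation of the
ordinary resolvent.
\item
If $\nu>0$, $\delta=1/20$, and $\gamma=1/(40\nu)$, the bound in
Theorem~\ref{t:1}\ref{t:1ii} is a numerical multiple of
$\nu\dist(x_0,\SL)/n$. When $A=0$, we have
$x_n\in x_0+\operatorname{span}\{Bx_0,\ldots,Bx_{n-1}\}$, and no method
with this property has a dimension-free guarantee of smaller order
\cite{Yoon21}. Thus \eqref{e:vm} attains the same optimal order as the
anchored methods of \cite{Cai23,Yoon21}.
\end{enumerate}
\end{remark}

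\subsection{Linear convergence}

Restarting Algorithm~\ref{a:1} changes only the kernels, so it produces
another orbit of \eqref{e:fb}. The usual restart argument gives a linear
rate under an error bound, whose constant need not be known.

\begin{corollary}
\label{c:2}
Suppose that $\nu>0$ and that, for some $\kappa>0$,
\begin{equation}
\label{e:eb}
\big(\forall(x,x^*)\in\gra(A+B)\big)\quad
\dist(x,\SL)\leq\kappa\|x^*\|.
\end{equation}
Set $\delta=1/20$ and $\gamma=1/(40\nu)$. Perform one step of
Algorithm~\ref{a:1} and set $n_0=1$. For every $k\in\NN$, stop if
$x_{n_k}\in\SL$; otherwise restart the algorithm from $x_{n_k}$, and let
$n_{k+1}$ be the first $n>n_k$ such that $\|v_n\|\leq\|v_{n_k}\|/2$. If
the process does not stop, there exists $\overline x\in\SL$ such that
$\|x_n-\overline x\|=O(2^{-n/K})$, where $K=\lceil c'\kappa\nu\rceil$
and $c'$ is a numerical constant.
\end{corollary}
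\begin{proof}
By \eqref{e:res} and \eqref{e:eb},
$\dist(x_{n_k},\SL)\leq40\kappa\nu\|v_{n_k}\|$. Theorem~\ref{t:1}
therefore provides a numerical constant $c'$ such that, for
$n_k<n\leq n_{k+1}$,
\begin{equation}
\|v_n\|\leq\frac{c'\kappa\nu}{2(n-n_k)}\|v_{n_k}\|\quad\text{and}\quad
\|x_n-x_{n_k}\|\leq c'\kappa\nu\|v_{n_k}\|.
\end{equation}
The first inequality gives $n_{k+1}-n_k\leq K$. Since
$\|v_{n_k}\|\leq2^{-k}\|v_1\|$, the second shows that the orbit
converges at the stated rate. Its limit lies in $\SL$ by \eqref{e:demi}.
\end{proof}

If $A+B$ is $\mu$-strongly monotone with $0<\mu\leq\nu$, then
\eqref{e:eb} holds with $\kappa=1/\mu$, and the residual is halved
within $O(\nu/\mu)$ iterations. The classical worst-case count for the
forward-backward method in the standard metric is of order
$(\nu/\mu)^2$; see \cite{Chen97}.

\subsection{Further applications}

\begin{example}
Take $B=0$ and $\nu=0$ in Corollary~\ref{c:1}, so that $\gamma>0$ is
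arbitrary and $\eps=\delta$. The proximal point method
$x_{n+1}=(U_n+\gamma A)^{-1}U_nx_n$ then converges strongly, and
\begin{equation}
\dist(0,Ax_n)\leq\frac{31c\dist(x_0,\SL)}{\gamma\delta n}.
\end{equation}
With the fixed metric $\Id$, convergence can fail to be strong
\cite{Gule91} and the worst-case residual is of exact order $1/\sqrt n$
\cite{Gu20}. An arbitrarily small perturbation of the metric removes
both limitations.
\end{example}

\begin{example}
Let $\XX=\XX_1\oplus\XX_2$, let $C_i\subset\XX_i$ be nonempty closed
convex sets, and let $\mathcal L\colon\XX\to\RR$ be a convex-concave
function with a $\nu$-Lipschitzian gradient and a saddle point on
$C=C_1\times C_2$. Let $A$ be the normal cone operator of $C$ and set
$B=(\nabla_1\mathcal L,-\nabla_2\mathcal L)$. Then \eqref{e:vm} is the
preconditioned projected gradient descent-ascent method
\begin{equation}
x_{n+1}=\operatorname{proj}_C^{U_n}\big(x_n-\gamma U_n^{-1}Bx_n\big),
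\end{equation}
where the projection is taken in the metric $U_n$. By
Corollary~\ref{c:1}, it converges strongly to a saddle point. When
$C=\XX$, we have $\|d_{n+1}+\gamma Bx_n\|\leq\delta\|d_{n+1}\|$. Every
nonzero step therefore makes an angle of at most $\arcsin\delta$ with
the plain descent-ascent direction $-Bx_n$, and this angle can be made
as small as desired by reducing $\gamma$ and $\delta$.
\end{example}

\end{document}
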